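# From Expectations to Tails: Sharp Rates for Continual Linear Regression and SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a linear model fitted, one task at a time, to $T$ jointly realizable regression tasks drawn uniformly with replacement. Evron et al. (2025) bounded the expected loss and forgetting after $k$ iterations by $O(k^{-1/4})$, and later work reached the optimal $O(1/k)$. We strengthen these results from first moments to exponential moments. The normalized loss or forgetting $Z$ satisfies

$$\mathbb E\, e^{ckZ/T}\le 1+1/T$$

for an absolute constant $c>0$, regardless of dimension, rank and conditioning. This implies the $O(1/k)$ rate in expectation. It also gives $Z=O\big(\frac Tk\log(1+\frac1{T\delta})\big)$ with probability $1-\delta$, whereas earlier universal rates give only $O(1/(\delta k))$. A construction in three dimensions shows that our bound is optimal jointly in $k$, $T$ and $\delta$. We also determine the worst-case order of every moment, and the worst-case tail of the largest individual task loss. The upper bounds extend to the last iterate of SGD on realizable $\beta$-smooth least squares, for every fixed step size below $2/\beta$.

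## 1 Introduction

A continual learner meets its tasks in sequence and updates a single model on each. Fitting the newest task can undo the fit to older ones, an effect known as *forgetting*. Its extent depends on the order of the tasks. Even in realizable linear regression, adversarial orderings can keep forgetting bounded away from zero, while random orderings drive it to zero (Evron et al., 2022).

The first *universal* rate for random orderings, meaning one free of dimension and conditioning, is due to Evron et al. (2025). They showed that fitting a whole task amounts to one step of stochastic gradient descent (SGD), and deduced an $O(k^{-1/4})$ bound on the expected loss and forgetting. The exponent was improved to $1/2$ by Attia et al. (2025), and to about $3/4$ and then $1$ by Dereziński and Dong (2026a,b). Schliserman and Koren (2026) extended the $O(1/k)$ rate to all step sizes below $2/\beta$. This exponent is optimal.

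All of these results average over orderings, while a learner experiences just one. Through Markov's inequality, they certify forgetting $\varepsilon$ with confidence $1-\delta$ only after order $1/(\varepsilon\delta)$ iterations. Logarithmic dependence on $1/\delta$ is known for the *average* SGD iterate (Galli et al., 2026), who leave last-iterate convergence to future work. Forgetting, however, concerns the last iterate. We therefore ask: *how likely is a random ordering to cause much more forgetting than its expectation?*

We answer this question up to absolute constants. In the worst case, the probability of forgetting more than $\varepsilon$ behaves as

$$\frac{1}{1+k\varepsilon}\,\exp\Big(-\Theta\Big(\frac{k\varepsilon}{T}\Big)\Big).$$

Markov's inequality is thus tight down to probability about $1/T$. Beyond that point the tail decays exponentially.

**Summary of Contributions.**

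- We prove exponential-moment bounds on the loss, the forgetting and the largest task loss (Theorem 1). They imply the optimal rate in expectation and improve the dependence on $1/\delta$ from linear to logarithmic.
- We prove matching lower bounds for every $T\ge3$, using rank-one tasks in $\mathbb R^3$ (Theorem 2).
- We extend the upper bounds to last-iterate SGD on realizable least squares, with any sampling distribution and any step size $\eta<2/\beta$ (Theorem 3).

## 2 Setting: Continual Linear Regression

**Notation.** We write $\|\cdot\|$ for Euclidean and spectral norms, $X^+$ for the pseudoinverse, $\preceq$ for the semidefinite order, and $a\wedge b=\min(a,b)$.

There are $T$ tasks $(X_m,y_m)$, with $X_m\in\mathbb R^{n_m\times d}$ and losses $\mathcal L_m(w)=\frac12\|X_mw-y_m\|^2$. The ordering $\tau(1),\tau(2),\dots$ is i.i.d. and uniform on $\{1,\dots,T\}$.

**Scheme 1 (Continual Regression).** Set $w_0=0$. For $t=1,2,\dots$, let $w_t$ be the minimizer of $\mathcal L_{\tau(t)}$ nearest to $w_{t-1}$. This is the point to which gradient descent on that task converges.

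**Assumption (Joint Realizability).** Some $w$ satisfies $X_mw=y_m$ for all $m$.

Let $w_\star$ be the solution of least norm and $R=\max_m\|X_m\|$. We measure losses in units of $B=\|w_\star\|^2R^2$, which we assume is positive.

**Definition (Loss, Forgetting and Worst-Task Loss).**

$$\mathcal L(w)=\frac1T\sum_{m=1}^T\mathcal L_m(w),\qquad F_\tau(k)=\frac1k\sum_{t=1}^k\mathcal L_{\tau(t)}(w_k),\qquad \mathcal L_{\max}(w)=\max_m\mathcal L_m(w).$$

The first two are the quantities studied by Evron et al. (2025). Since $\|w_k-w_\star\|\le\|w_\star\|$, all three are at most $B/2$ along Scheme 1.

## 3 Reduction: From Continual Regression to SGD

**Reduction 1 (Evron et al., 2022, 2025).** *Scheme 1 coincides with the block Kaczmarz method*

$$w_t=w_{t-1}-X_{\tau(t)}^+\big(X_{\tau(t)}w_{t-1}-y_{\tau(t)}\big).$$

*This is SGD with step size $1$ on the $1$-smooth functions $f_m(w)=\frac12\|X_m^+X_m(w-w_\star)\|^2$, and $\mathcal L_m\le R^2f_m$.*

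Indeed, the update is the projection onto $\{w:X_{\tau(t)}w=y_{\tau(t)}\}$. The matrix $X_m^+X_m$ is an orthogonal projection, so $\nabla f_m(w)=X_m^+(X_mw-y_m)$. The last inequality follows from $X_m=X_mX_m^+X_m$.

## 4 Tail Rates for Continual Regression and Kaczmarz

Table 1 compares our results with earlier universal rates.

| Paper | Bound | Expected loss and forgetting | Loss and forgetting, w.p. $1-\delta$ | Worst-task loss, w.p. $1-\delta$ |
|---|---|---|---|---|
| Evron et al. (2025) | Upper | $k^{-1/4}$ | $\frac{1}{\delta k^{1/4}}$ | $\frac{T}{\delta k^{1/4}}$ |
| Attia et al. (2025) | Upper | $k^{-1/2}$ | $\frac{1}{\delta k^{1/2}}$ | $\frac{T}{\delta k^{1/2}}$ |
| Dereziński and Dong (2026b); Schliserman and Koren (2026) | Upper | $\frac1k$ | $\frac1{\delta k}$ | $\frac T{\delta k}$ |
| **Theorem 1** | Upper | $\frac1k$ | $\frac Tk\log\big(1+\frac1{T\delta}\big)$ | $\frac Tk\log\frac2\delta$ |
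| **Theorem 2** | Lower | $\frac1k$ | $\frac Tk\log\big(1+\frac1{T\delta}\big)$ | $\frac Tk\log\frac2\delta$ |

**Table 1: Universal Rates for Random Orderings With Replacement.** Absolute constants and the factor $B$ are omitted, and every entry is capped at $1$. For earlier papers, the last two columns come from Markov's inequality and $\mathcal L_{\max}\le T\mathcal L$.

### 4.1 An Exponential-Moment Bound

**Theorem 1 (Exponential Moments of Loss and Forgetting).** *There is an absolute constant $c\in(0,1]$ with the following property. For any $T$ jointly realizable tasks and any $k\ge1$, both $Z=\mathcal L(w_k)$ and $Z=F_\tau(k)$ satisfy*

$$\mathbb E\exp\Big(\frac{ck}{TB}\,Z\Big)\le1+\frac1T.\qquad\text{Moreover,}\qquad \mathbb E\exp\Big(\frac{ck}{TB}\,\mathcal L_{\max}(w_k)\Big)\le2 .$$

*In particular, $\mathbb EZ\le B/(ck)$. For any $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$:*

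$$Z\le\frac{BT}{ck}\log\Big(1+\frac1{T\delta}\Big),\qquad\qquad \mathcal L_{\max}(w_k)\le\frac{BT}{ck}\log\frac2\delta .$$

The appearance of $T$ costs nothing relative to earlier results, because $T\log(1+\frac1{T\delta})\le\frac1\delta$ for every $T$. Appendix C.1 derives the theorem from the SGD bound of Section 5.

### 4.2 A Matching Lower Bound

The *worst-case $(1-\delta)$-quantile* of a quantity is the least $\varepsilon$ such that, for every collection of $T$ jointly realizable tasks, the quantity exceeds $\varepsilon B$ with probability at most $\delta$.

**Theorem 2 (Worst-Case Tails).** *There are absolute constants $c_0,C_0,\delta_0>0$ such that the following holds for all $T\ge3$ and $k\ge36$. For every $\varepsilon\in(0,10^{-7}]$, there are $T$ jointly realizable rank-one tasks in $\mathbb R^3$, with $\|w_\star\|=R=1$, for which*

$$\Pr\big(\mathcal L(w_k)\wedge F_\tau(k)>\varepsilon\big)\ge\frac{c_0\,e^{-C_0k\varepsilon/T}}{1+k\varepsilon},\qquad \Pr\big(\mathcal L_{\max}(w_k)>\varepsilon\big)\ge c_0\,e^{-C_0k\varepsilon/T}.$$

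*Consequently, for $\delta<\delta_0$, the worst-case $(1-\delta)$-quantiles of the loss and of the forgetting are*

$$\Theta\Big(1\wedge\frac Tk\log\Big(1+\frac1{T\delta}\Big)\Big),$$

*and that of the worst-task loss is $\Theta\big(1\wedge\frac Tk\log\frac1\delta\big)$.*

**Proof Idea.** Most tasks are copies of one common task, and there are two rare types. The first rare type slowly moves the error in a direction that the common task cannot see. About $1+k\varepsilon/T$ visits to it build up a hidden error of squared size $\varepsilon$. A single visit to the second rare type then exposes this error to the common task. The details are in Appendix C.2.

## 5 Last-Iterate SGD Tail Bounds for Linear Regression

**Setup 1.** Let $\mathcal D$ be a distribution on an index set, and let $f(w;i)=\frac12\|A_iw-b_i\|^2$. Assume $\|A_i\|^2\le\beta$ and $A_iw_\star=b_i$ for all $i$. Starting from $w_0$, with $D=\|w_0-w_\star\|>0$, SGD iterates

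$$w_t=w_{t-1}-\eta\nabla f(w_{t-1};i_t),\qquad i_t\sim\mathcal D\text{ independently}.$$

We call $\mu\ge1$ a *coherence bound at horizon $k$* if

$$\eta A_i^\top A_i+\tfrac1kI\ \preceq\ \mu\Big(\eta\,\mathbb E_{j\sim\mathcal D}A_j^\top A_j+\tfrac1kI\Big)\qquad\text{for all }i.$$

This is no restriction, since $\mu=2k+1$ always qualifies when $\eta<2/\beta$. If every index has probability at least $p$, then $\mu=1/p$ qualifies too.

**Theorem 3 (Last-Iterate Exponential Moments).** *In Setup 1, let $0<\eta<2/\beta$ and $k\ge1$, and let $\mu$ be a coherence bound at horizon $k$. There is $c>0$, depending only on $\gamma=1\wedge(2-\eta\beta)$, such that both $Z=\mathbb E_{i\sim\mathcal D}f(w_k;i)$ and $Z=\frac1k\sum_{t\le k}f(w_k;i_t)$ satisfy*

$$\mathbb E\exp\Big(\frac{c\eta k}{\mu D^2}Z\Big)\le1+\frac1\mu.\qquad\text{Moreover,}\qquad \mathbb E\exp\Big(\frac{c\eta k}{\mu D^2}\sup_if(w_k;i)\Big)\le2 .$$

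By Jensen's inequality, this contains the known bound $\mathbb EZ\le D^2/(c\eta k)$ for every distribution.

**Analysis Overview.** A rescaling, given in Appendix D.4, puts SGD in the following form.

**Setup 2.** Fix $\gamma\in(0,1]$ and $\mu\ge1$. Let $M_1,M_2,\dots$ be i.i.d. draws from a set $\mathcal M$ of symmetric matrices, with mean $H\succ0$. Every $M\in\mathcal M$ satisfies $0\preceq M\preceq(2-\gamma)I$ and $M\preceq\mu H$. For a deterministic $z_0$, define

$$z_t=(I-M_t)z_{t-1},\qquad S=I-H,\qquad \ell(z)=z^\top Hz,\qquad W(z)=\sup_{M\in\mathcal M}z^\top Mz .$$

All constants in the next three lemmas depend only on $\gamma$. The first lemma says that the random trajectory follows its mean $S^tz_0$.

**Lemma 4 (Tracking the Mean Trajectory).** *Fix $x\in\mathbb R^d$, $u\ge1$ and an integer $N\ge\mu u$. With probability at least $1-4e^{-u}$,*

$$\sum_{t=0}^{N-1}\|z_t-S^tz_0\|^2\le C_1\,\mu u\,\big(\|z_0-x\|^2+N\ell(x)\big).$$

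This controls most iterates, but not necessarily the last one. We therefore restart the mean trajectory at a well-tracked time and repeat, over geometrically shrinking horizons. The comparator $x$ makes the errors of the successive stages summable, so no factor of $\log N$ is lost.

**Lemma 5 (Proximity to a Low-Loss Point).** *Let $\|z_0\|\le1$. For all $N\ge1$ and $u\ge1$, with probability at least $1-C_2e^{-u}$,*

$$\operatorname{dist}^2\big(z_N,\{x:\ell(x)\le C_2/N\}\big)\le C_2\,\mu u/N .$$

Lemma 5 already gives exponential tails. To obtain the right prefactor, we apply it $\lceil\mu\rceil$ steps before the end and handle the remaining steps by a change of measure.

**Lemma 6 (Exponentially Weighted Loss).** *Let $\|z_0\|\le1$. For all $k\ge0$,*

$$\mathbb E\Big[\big(1+(k+1)\ell(z_k)\big)\,e^{c_1(k+1)W(z_k)/\mu}\Big]\le C_3 .$$

A leave-one-out argument transfers this bound to the in-sample loss. The proofs are in Appendix D.

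## 6 Extensions

**Corollary 7 (Moments and Whole-Trajectory Bounds).** *In the setting of Theorem 1, the following hold with an absolute constant $C$.*

1. *For every $q\ge1$, both $Z=\mathcal L(w_k)$ and $Z=F_\tau(k)$ satisfy*
$$(\mathbb EZ^q)^{1/q}\le CB\,k^{-1/q}\,(1\wedge qT/k)^{1-1/q}.$$
*For $T\ge3$ and $k\ge36$, this is optimal up to an absolute constant.*
2. *With probability at least $1-\delta$, simultaneously for all $k\ge1$,*
$$\mathcal L_{\max}(w_k)\le\frac{CBT}k\log\frac{2k}\delta.$$
3. *With probability at least $1-\delta$,*
$$\sum_{t=0}^\infty\|w_t-\mathbb Ew_t\|^2\le C\,T\,\|w_\star\|^2\log\frac4\delta.$$

In the last part, $\mathbb Ew_t$ is the trajectory of gradient descent with step size $1$ on the joint objective $\frac1T\sum_mf_m$. The proof is in Appendix E.

## 7 Discussion

**Last Versus Average Iterates.** Both have expected loss $O(1/k)$, but their tails differ. The average iterate has loss $O(\log(1/\delta)/k)$ with probability $1-\delta$ (Galli et al., 2026). By Theorem 2, the worst case for the last iterate is larger than this by a factor of order $T$, once $\delta<\delta_0\wedge T^{-2}$ and $k\ge T\log(1/\delta)$.

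**Scope and Future Work.** Our improvement concerns tails and higher moments, since the $1/k$ rate in expectation was already optimal. The constants are large and have not been optimized. We treat only sampling with replacement. Lemma 4 uses the linearity of the updates, so tail bounds for continual classification and general convex projections would need a further argument.

## References

- T. Anderson, M. Collins, J. Haddock, J. Lok, E. Rebrova (2025). Beyond expectation: Concentration inequalities for randomized iterative methods. arXiv:2511.20877.
- S. Armstrong, C. Smart (2016). Quantitative stochastic homogenization of convex integral functionals. *Ann. Sci. Éc. Norm. Supér.*
- A. Attia, M. Schliserman, U. Sherman, T. Koren (2025). Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274.
- M. Avellaneda, F.-H. Lin (1987). Compactness methods in the theory of homogenization. *Comm. Pure Appl. Math.*
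- F. Bach, E. Moulines (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*.
- M. Dereziński, X. Dong (2026a). Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size. arXiv:2604.09909.
- M. Dereziński, X. Dong (2026b). How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593.
- I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry (2022). How catastrophic can catastrophic forgetting be in linear regression? *COLT*.
- I. Evron, R. Levinstein, M. Schliserman, U. Sherman, T. Koren, D. Soudry, N. Srebro (2025). From continual learning to SGD and back: Better rates for continual linear models. arXiv:2504.04579.
- D. Freedman (1975). On tail probabilities for martingales. *Ann. Probab.*
- L. Galli, D. A. Parletta, A. Paudice (2026). Taming the tails of stochastic gradient descent in the interpolation regime. arXiv:2611.24562.
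- N. Harvey, C. Liaw, Y. Plan, S. Randhawa (2019). Tight analyses for non-smooth stochastic gradient descent. *COLT*.
- D. Huang, J. Niles-Weed, J. Tropp, R. Ward (2022). Matrix concentration for products. *Found. Comput. Math.*
- Z. Liu, Z. Zhou (2024). Revisiting the last-iterate convergence of stochastic gradient methods. *ICLR*.
- M. Schliserman, T. Koren (2026). Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469.

## Appendix A: Related Work

**Last-Iterate Rates in Expectation.** The closest results are the $O(1/k)$ bounds of Dereziński and Dong (2026b) and Schliserman and Koren (2026). The former combine a leave-one-out identity with Cauchy's estimate for analytic functions. Lemma B.3 adapts their method to include a comparator. The latter compare second moments across dyadic lags, and they also treat general smooth convex losses up to logarithmic factors. Bounding forgetting by deleting one step is the idea of Lemma B.1 of Evron et al. (2025), and Appendix D.4 gives an exponentially weighted version of it.

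**High-Probability Bounds.** The last-iterate bounds of Harvey et al. (2019) and Liu and Zhou (2024) use decaying or horizon-dependent step sizes, so they do not cover Reduction 1. Galli et al. (2026) treat the last iterate under strong convexity or a Polyak–Łojasiewicz condition. Concentration bounds for matrix products and Kaczmarz errors (Huang et al., 2022; Anderson et al., 2025) involve the dimension or the spectrum of the problem.

**Other Borrowed Ideas.** Measuring errors in the $H^{-1}$ norm is standard for averaged least-squares SGD (e.g., Bach and Moulines, 2013). Comparing a random system with its averaged version on shrinking scales, as in Lemma 5, is modeled on regularity arguments in homogenization (Avellaneda and Lin, 1987; Armstrong and Smart, 2016). Like the lower bounds of Evron et al. (2022), ours uses slow alternating projections between nearly parallel subspaces.

## Appendix B: Auxiliary Proofs

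In Appendices B and D we work in Setup 2. An unnumbered $C$ depends only on $\gamma$ and may change from line to line. We write $\mathbb E_{t}$ for expectation given $M_1,\dots,M_t$, and set

$$a_t=z_{t-1}^\top M_tz_{t-1},\qquad\text{so that}\qquad \mathbb E_{t-1}a_t=\ell(z_{t-1}).$$

Note that $\|I-M_t\|\le1$, that $\sqrt W$ is a seminorm, and that $W(z)\le 2\|z\|^2\wedge\mu\ell(z)$.

**Lemma B.1 (Comparator Inequality).** *For any sequence $0\preceq M_t\preceq(2-\gamma)I$ and any $x$,*

$$\|z_n-x\|^2+\frac\gamma2\sum_{t=1}^na_t\le\|z_0-x\|^2+\frac2\gamma\sum_{t=1}^nx^\top M_tx .$$

**Proof.** Expanding the square and using $M_t^2\preceq(2-\gamma)M_t$ gives

$$\|z_t-x\|^2\le\|z_{t-1}-x\|^2-\gamma a_t+2x^\top M_tz_{t-1}.$$

The last term is at most $\frac\gamma2a_t+\frac2\gamma x^\top M_tx$. Sum over $t$. ∎

The matrix $S$ is a contraction commuting with $H$, so $\ell(S^sz)$ is nonincreasing in $s$. Lemma B.1 with $M_t\equiv H$ and $x=0$ then gives, for $s\ge1$,

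$$\ell(S^sz)\le\ell(z)\wedge\frac{2\|z\|^2}{\gamma s}.\tag{1}$$

The next lemma is a standard form of Freedman's (1975) inequality.

**Lemma B.2 (Martingale Bounds).** *Let $(\xi_t)$ be adapted with $|\xi_t|\le b$, where $b>0$, and let $u>0$. Each statement below holds with probability at least $1-e^{-u}$, simultaneously for all $n$. Sums run over $t\le n$.*

1. $\sum(\xi_t-\mathbb E_{t-1}\xi_t)\le\frac1b\sum\mathbb E_{t-1}\xi_t^2+bu$.
2. *If $\xi_t\ge0$, then* $\sum\xi_t\le2\sum\mathbb E_{t-1}\xi_t+bu$.
3. *If $\xi_t\ge0$, then* $\sum\mathbb E_{t-1}\xi_t\le2\sum\xi_t+4bu$.

**Proof.** Since $e^y\le1+y+y^2$ for $|y|\le1$, the process

$$\exp\sum_{t\le n}\Big(\frac{\xi_t-\mathbb E_{t-1}\xi_t}b-\frac{\mathbb E_{t-1}\xi_t^2}{b^2}\Big)$$

is a supermartingale. Ville's inequality gives part 1. Part 2 follows from $\xi_t^2\le b\xi_t$. For part 3, apply part 1 to $-\xi_t$ with $2b$ in place of $b$, and use the same bound. ∎

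For a run of $N$ steps, let $z^{(t)}$ be the final iterate when step $t$ is skipped. It is independent of $M_t$ and distributed as $z_{N-1}$. Moreover,

$$g_t:=z^{(t)}-z_N=(I-M_N)\cdots(I-M_{t+1})M_tz_{t-1},\qquad\|g_t\|^2\le2a_t.\tag{2}$$

**Lemma B.3 (Expected Loss Against a Comparator).** *For any i.i.d. matrices $0\preceq M_t\preceq(2-\gamma)I$ with mean $H$, any fixed $x$ and any $n\ge0$,*

$$\mathbb E\,\ell(z_n)\le C\Big(\frac{\|z_0-x\|^2}{n+1}+\ell(x)\Big).$$

**Proof.** Put $N=n+1$ and $\phi_j=\mathbb E\|z_j-x\|^2$. One step of Lemma B.1 gives

$$\tfrac\gamma2\,\mathbb E\ell(z_n)\le\phi_n-\phi_N+\tfrac2\gamma\ell(x).\tag{3}$$

Each $z^{(t)}$ is distributed as $z_n$, so

$$N(\phi_n-\phi_N)=\mathbb E\Big[\sum_{t\le N}\|g_t\|^2+2\Big\langle z_N-x,\sum_{t\le N}g_t\Big\rangle\Big].$$

Let $V=\|z_0-x\|^2+\frac3\gamma\sum_{t\le N}x^\top M_tx$. By Lemma B.1 and (2), we have $\|z_N-x\|^2\le V$ and $\sum_t\|g_t\|^2\le4V/\gamma$.

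To bound $\sum_tg_t$, consider the vector-valued polynomial

$$P(\zeta)=(I-\zeta M_N)\cdots(I-\zeta M_1)z_0-x,$$

for which $P'(1)=-\sum_tg_t$. Let $\zeta\in\mathbb C$ satisfy $|\zeta-1|\le r:=\gamma/16$. Then $2\operatorname{Re}\zeta-(2-\gamma)|\zeta|^2\ge\gamma-8r=\gamma/2$. Hence, for $z\in\mathbb C^d$ and $a=z^*M_tz$,

$$\begin{aligned}\|z-\zeta M_tz-x\|^2&\le\|z-x\|^2-\tfrac\gamma2a+2|\zeta|\sqrt{a\,x^\top M_tx}\\&\le\|z-x\|^2+\tfrac3\gamma x^\top M_tx .\end{aligned}$$

Thus $\|P(\zeta)\|^2\le V$ on this disc, and Cauchy's estimate gives $\|P'(1)\|\le16\sqrt V/\gamma$. Altogether, $N(\phi_n-\phi_N)\le36\,\mathbb EV/\gamma$. Substitute this into (3), using $\mathbb EV=\|z_0-x\|^2+3N\ell(x)/\gamma$. ∎

## Appendix C: Proofs of the Continual Regression Rates (Section 4)

### C.1 Proof of Theorem 1

By Reduction 1, Theorem 3 applies with $A_m=X_m^+X_m$, $\eta=\beta=\gamma=1$, $D=\|w_\star\|$ and $\mu=T$. Since $\mathcal L_m\le R^2f_m$, it yields the exponential-moment bounds, and we may assume $c\le1$.

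Jensen's inequality gives $\frac{ck}{TB}\mathbb EZ\le\log(1+1/T)\le1/T$. The high-probability bounds follow from Markov's inequality applied to $e^{ckZ/(TB)}-1$ and to $e^{ck\mathcal L_{\max}(w_k)/(TB)}$. ∎

### C.2 Proof of Theorem 2

**Parameters.** Choose $\theta\in(0,\pi/2)$ with $s:=\sin^2\theta=4000\varepsilon$, and let $r=\max\{3,160ks\}$. The assumptions give $\cos\theta\ge3/4$ and $r\le k/12$.

If $r\le T$, set $j=\lfloor T/r\rfloor$ and $J=1$. Otherwise, set $j=1$ and $J=\lceil r/T\rceil$. With $p=j/T$, both cases satisfy

$$\frac1{2r}\le p\le\frac13,\qquad r\le\frac Jp\le2r,\qquad J\le1+\frac rT.\tag{4}$$

Let $h=\lceil1/p\rceil$ and $k_1=k-2-J(h+1)$. Since $2+J(h+1)\le3J/p\le6r$, we have $k_1\ge k/2$.

**Tasks.** Let $v=\cos\theta\,e_1+\sin\theta\,e_2$ and $v_\perp=-\sin\theta\,e_1+\cos\theta\,e_2$. Each task consists of one unit row, labeled by $w_\star=-e_1$. There are three types:

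- $T-2j$ *common* tasks, with row $e_3$;
- $j$ *drift* tasks, with row $J^{-1/2}v_\perp-(1-1/J)^{1/2}e_3$;
- $j$ *trigger* tasks, with row $(e_2-e_3)/\sqrt2$.

The rows span $\mathbb R^3$, so $w_\star$ is the unique solution. The error $z_t=w_t-w_\star$ starts at $e_1$ and satisfies $z_t=P_tz_{t-1}$, where $P_t$ projects onto the orthogonal complement of the current row.

**The First $k_1$ Steps.** We have the orthogonal decomposition

$$z_t-e_1=P_t(z_{t-1}-e_1)-(I-P_t)e_1 .$$

The last term has squared norm $s/J$ for a drift task and vanishes otherwise. Therefore

$$\mathbb E\|z_{k_1}-e_1\|^2\le kps/J\le ks/r\le1/160.$$

With probability at least $9/10$, we thus have $\|z_{k_1}-e_1\|\le1/4$, which implies $\alpha:=\langle z_{k_1},v\rangle\ge1/2$.

The fraction of common tasks among these steps has mean at least $1/3$. It is therefore at least $1/6$ with probability at least $1/5$. Both events hold with probability at least $1/10$. Fix any such history, and put $\alpha'=\langle z_{k_1},v_\perp\rangle$.

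**Building Up a Hidden Error.** With probability at least $1/3$, the next task is common, and the error becomes $\alpha v+\alpha'v_\perp$. Split the following $J(h+1)$ steps into $J$ blocks of length $h+1$.

Call a block *idle* if all of its tasks are common. Call it *active* if exactly one of its first $h$ tasks is a drift task and all its other tasks are common. Since $hp\ge1$, each type has probability at least

$$(1-2p)^{h+1}\ge e^{-4p(h+1)}\ge e^{-7}.$$

An idle block leaves the error unchanged. An active block multiplies its $v_\perp$ coordinate by $1-1/J$, preserves its $v$ coordinate, and ends with third coordinate zero.

Define $g(\rho)=\alpha\sin\theta+\rho\alpha'\cos\theta$ and $\rho_0=(1-1/J)^J\le1/2$. The second coordinate of $z_{k-1}$ is $g(1)$ if all blocks are idle, and $g(\rho_0)$ if all are active. We have

$$g(\rho_0)-\rho_0g(1)=(1-\rho_0)\alpha\sin\theta\ge\tfrac14\sin\theta ,$$

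so one of these two values has magnitude at least $\frac16\sin\theta$. Hence, with conditional probability at least $e^{-7J}$, the vector $z_{k-1}$ has third coordinate zero and a second coordinate $g$ with $g^2\ge s/36$.

**The Last Step.** With probability $p$, the last task is a trigger, and the third coordinate of $z_k$ is $g/2$. Every common task then has loss at least $s/288$. Common tasks make up at least a third of the collection and at least a twelfth of the sequence, so

$$\mathcal L(w_k)\wedge F_\tau(k)\ge s/3456>\varepsilon .$$

With probability at least $1/3$, the last task is instead common. Then $z_k=z_{k-1}$, and the trigger tasks have loss $g^2/4>\varepsilon$.

The two events of the theorem thus have probabilities at least $pe^{-7J}/30$ and $e^{-7J}/90$. By (4), $p\ge1/(6+320ks)$ and $J\le2+160ks/T$. This proves both tail bounds.

**Quantiles.** The upper bounds follow from Theorem 1 and the trivial bound $B/2$. For the lower bounds, assume $c_0\le1$ and let

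$$\delta_0=\frac{c_0^2}8,\qquad a=\frac{c_0}2\wedge\frac1{2C_0},\qquad y=\log\Big(1+\frac1{T\delta}\Big),\qquad \varepsilon=10^{-7}\wedge \frac{aTy}k.$$

We have $e^{y/2}\le\sqrt{2/\delta}$ and $Tye^{y/2}\le T(e^y-1)=1/\delta$. So for $\delta<\delta_0$,

$$(1+k\varepsilon)e^{C_0k\varepsilon/T}\le(1+aTy)e^{y/2}\le\sqrt{2/\delta}+a/\delta<c_0/\delta ,$$

and the first tail probability exceeds $\delta$. For the worst-task loss, the choice $\varepsilon=10^{-7}\wedge\frac T{2C_0k}\log\frac1\delta$ gives probability at least $c_0\sqrt\delta>\delta$. ∎

## Appendix D: Proofs of the SGD Tail Bounds (Section 5)

### D.1 Proof of Lemma 4

Write $L=\mu u$, $\bar z_t=S^tz_0$ and $\Delta_t=z_t-\bar z_t$. By homogeneity, assume $\|z_0-x\|^2+N\ell(x)=1$. (If this quantity vanishes, then $z_0=0$ and the claim is trivial.) Define

$$G_t=\Delta_t^\top H^{-1}\Delta_t,\qquad v_t=H^{-1}\Delta_{t-1},\qquad\text{so that}\qquad\ell(v_t)=G_{t-1}.$$

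The increment of $\Delta_t$ has the two forms

$$\Delta_t-\Delta_{t-1}=H\bar z_{t-1}-M_tz_{t-1}=(H-M_t)z_{t-1}-H\Delta_{t-1}.$$

Also, $M_t\preceq\mu H$ implies $M_tH^{-1}M_t\preceq\mu M_t$. Expand $G_t$, using the second form in the cross term and the first in the quadratic term. This gives

$$G_t-G_{t-1}+2\|\Delta_{t-1}\|^2\le2v_t^\top(H-M_t)z_{t-1}+2\ell(\bar z_{t-1})+2\mu a_t.\tag{5}$$

Let $K\ge1$ be a constant chosen at the end. No constant $C$ below depends on $K$. We separate low-loss steps from high-loss steps with the predictable indicators

$$\begin{aligned}\chi_t&=\mathbf 1\{G_{t-1}\le K^2L,\ \ell(z_{t-1})\le1/L\},\\ \chi_t'&=\mathbf 1\{G_{t-1}\le K^2L,\ \ell(z_{t-1})>1/L\}.\end{aligned}$$

Each of the next four steps uses Lemma B.2 once. We work on the intersection of the four events, which has probability at least $1-4e^{-u}$.

**Step 1: The trajectories stay near $x$.** Since $0\le x^\top M_tx\le\mu\ell(x)$, Lemma B.2(2) gives

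$$\sum_{t\le N}x^\top M_tx\le(2N+L)\ell(x)\le3.$$

Apply Lemma B.1 to $(z_t)$, and to $(\bar z_t)$ with $M_t\equiv H$. For all $n\le N$, we obtain

$$\|z_n-x\|\le C,\qquad\|\Delta_n\|\le C,\qquad\sum_{t\le N}a_t\le C,\qquad\sum_{t\le N}\ell(\bar z_{t-1})\le C.\tag{6}$$

**Step 2: Few steps have high loss.** The variable $a_t/\max\{1,L\ell(z_{t-1})\}$ lies in $[0,1/u]$ and is at most $a_t$. Its conditional mean is $\ell(z_{t-1})\wedge\frac1L$. By Lemma B.2(3) and (6), these conditional means sum to at most $C$. Hence

$$\sum_{t\le N}\chi_t\,\ell(z_{t-1})\le C,\qquad\sum_{t\le N}\chi_t'\le CL.\tag{7}$$

**Step 3: Low-loss steps.** Let $\xi_t=-\chi_tv_t^\top M_tz_{t-1}$. By Cauchy–Schwarz and $a_t\le\mu\ell(z_{t-1})$,

$$\xi_t^2\le\chi_t(v_t^\top M_tv_t)\,a_t\le\chi_t\,\mu K^2L\,a_t\le(\mu K)^2.$$

Lemma B.2(1) with $b=\mu K$, together with (7), gives for all $n\le N$

$$\sum_{t\le n}\chi_tv_t^\top(H-M_t)z_{t-1}\le KL\sum_{t\le n}\chi_t\ell(z_{t-1})+KL\le CKL.\tag{8}$$

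**Step 4: High-loss steps.** The variable $\chi'_tv_t^\top M_tv_t$ lies in $[0,\mu K^2L]$ and has conditional mean at most $\chi_t'K^2L$. By Lemma B.2(2) and (7), its sum over $t\le N$ is at most $CK^2L^2$. Cauchy–Schwarz and (6) then give

$$\sum_{t\le N}\chi_t'\,|v_t^\top M_tz_{t-1}|\le CKL.$$

Next, when $\chi'_t=1$, the bounds (6) and $\ell(x)\le1/N\le1/L$ give

$$|v_t^\top Hz_{t-1}|=|\Delta_{t-1}^\top z_{t-1}|\le\|\Delta_{t-1}\|\,\|z_{t-1}-x\|+\sqrt{G_{t-1}\ell(x)}\le C+K .$$

By (7) there are at most $CL$ such steps. Therefore

$$\sum_{t\le N}\chi'_t\,|v_t^\top(H-M_t)z_{t-1}|\le CKL.\tag{9}$$

**Conclusion.** Suppose $G_0,\dots,G_{n-1}\le K^2L$ for some $n\le N$. Then $\chi_t+\chi'_t=1$ for all $t\le n$. Sum (5), using (6), (8), (9), $G_0=0$ and $\mu\le L$, to get

$$G_n+2\sum_{t<n}\|\Delta_t\|^2\le C_*KL,$$

where $C_*\ge1$ depends only on $\gamma$. Choose $K=C_*$. Then $G_n\le K^2L$ as well, so by induction the display holds for $n=N$. This proves the lemma with $C_1=C_*^2/2$. ∎

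### D.2 Proof of Lemma 5

Let $L=\mu u$ and $\kappa=\sqrt{6/\gamma}$. We construct stopping times $t_j$ and comparators $x_j$ determined at time $t_j$, starting from $t_0=0$ and $x_0=0$. Put

$$n_j=N-t_j,\qquad\Phi_j=\sqrt{\ell(x_j)}+\kappa\,\frac{\|z_{t_j}-x_j\|}{\sqrt{n_j}} .$$

Then $\Phi_0\le\kappa/\sqrt N$ and $\|z_{t_j}-x_j\|^2+n_j\ell(x_j)\le n_j\Phi_j^2$.

**One Stage.** If $n_j<6L$, stop. Otherwise, run stage $j$: let $s$ be the first integer in $[n_j/3,2n_j/3]$ with

$$\|z_{t_j+s}-S^sz_{t_j}\|^2\le6C_1\sqrt{Ln_j}\;\Phi_j^2.\tag{10}$$

Set $t_{j+1}=t_j+s$ and $x_{j+1}=S^sz_{t_j}$. If no such $s$ exists, the construction fails.

Given the history up to the stopping time $t_j$, the later matrices are i.i.d. with the original law. Apply Lemma 4 from $z_{t_j}$, with comparator $x_j$, horizon $n_j$ and confidence parameter $u_j=u\sqrt{n_j/L}$. This is allowed because $\mu u_j=\sqrt{Ln_j}\le n_j$.

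The window $[n_j/3,2n_j/3]$ contains at least $n_j/6$ integers, so the conclusion of Lemma 4 forces (10) for one of them. Stage $j$ therefore fails with conditional probability at most $4e^{-u_j}$. The event of Lemma 4 is used only to bound this probability, and later stages do not condition on it.

Suppose the stage succeeds. Since $x_{j+1}=S^sx_j+S^s(z_{t_j}-x_j)$ and $s\ge n_j/3$, inequality (1) gives $\sqrt{\ell(x_{j+1})}\le\Phi_j$. Combining this with (10) and $n_{j+1}\ge n_j/3$ yields

$$\Phi_{j+1}\le\big(1+C(L/n_j)^{1/4}\big)\Phi_j.\tag{11}$$

**All Stages.** We have $n_{j+1}\le\frac23n_j$, and every stage that is run has $n_j\ge L$. Number these stages backwards from the last as $i=0,1,\dots$. The $i$-th then has $n_j/L\ge(3/2)^i$. Thus, on every sample path, the sums over these stages satisfy

$$\sum_j(L/n_j)^{1/4}\le C,\qquad\sum_je^{-u_j}\le\sum_{i\ge0}e^{-u(3/2)^{i/2}}\le Ce^{-u}.$$

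The probability that the construction fails is at most $\mathbb E\sum_j4e^{-u_j}\le Ce^{-u}$. If it does not fail, it stops at an index $J$ with $0<n_J<6L$, and (11) gives $\Phi_J^2\le C/N$. In particular, $\ell(x_J)\le C/N$.

**The Remaining Steps.** By Lemma B.2(2), with conditional probability at least $1-e^{-u}$,

$$\sum_{t_J<t\le N}x_J^\top M_tx_J\le(2n_J+L)\ell(x_J).$$

Lemma B.1 then gives $\|z_N-x_J\|^2\le CL\Phi_J^2\le C\mu u/N$. Take $C_2$ to be the largest of the constants obtained. ∎

### D.3 Proof of Lemma 6

We take $c_1=\gamma/(64C_2)$. If $k<4\mu$, then $(k+1)W(z_k)/\mu\le10$, and the claim follows from Lemma B.3 with $x=0$.

Now assume $k\ge4\mu$. Let $n=\lceil\mu\rceil\le2\mu$ and $N=k-n\ge(k+1)/4$, and put $\theta=\gamma N/(16C_2\mu)$. It suffices to prove

$$\mathbb E\big[(1+N\ell(z_k))\,e^{\theta W(z_k)}\big]\le C.\tag{12}$$

Let $x$ be the Euclidean projection of $z_N$ onto $\{\ell\le C_2/N\}$, and set $U=N\|z_N-x\|^2/\mu$. By Lemma 5, $\Pr(U>C_2u)\le C_2e^{-u}$ for all $u\ge1$. Hence

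$$\mathbb E\big[(1+U)e^{U/(4C_2)}\big]\le C.\tag{13}$$

Condition on the first $N$ steps. We have $W(z_k)\le4\|z_k-x\|^2+2\mu\ell(x)$. Applying Lemma B.1 to the last $n$ steps gives

$$e^{\theta W(z_k)}\le e^{1/8+U/(4C_2)}\prod_{t=N+1}^k\rho(M_t),\qquad\rho(M):=\exp\Big(\frac{N\,x^\top Mx}{2C_2\mu}\Big).$$

The exponent in $\rho$ lies in $[0,1/2]$, because $x^\top Mx\le\mu\ell(x)\le C_2\mu/N$. On this interval $e^y\le1+2y$. Hence $1\le\rho\le2$, and its mean $\bar\rho=\mathbb E_N\rho(M_{N+1})$ is at most $1+1/\mu$. In particular, $\bar\rho^{\,n}\le e^2$.

Let $\widetilde{\mathbb E}$ denote expectation when the last $n$ matrices are i.i.d. with density $\rho/\bar\rho$ relative to their original law. Then

$$\mathbb E_N\big[(1+N\ell(z_k))e^{\theta W(z_k)}\big]\le Ce^{U/(4C_2)}\big(1+N\,\widetilde{\mathbb E}\ell(z_k)\big).$$

The density lies in $[1/2,2]$, so the new mean $\widetilde H$ satisfies $H/2\preceq\widetilde H\preceq2H$. Lemma B.3, applied under the new law from the starting point $z_N$, gives

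$$\widetilde{\mathbb E}\,\ell(z_k)\le C\Big(\frac{\|z_N-x\|^2}{n+1}+\ell(x)\Big)\le\frac{C(1+U)}N .$$

Take expectations and use (13) to obtain (12). ∎

### D.4 Proof of Theorem 3

**Rescaling.** Define

$$M(i)=\frac k{k+1}\Big(\eta A_i^\top A_i+\frac1kI\Big),\qquad M_t=M(i_t),\qquad z_t=\Big(\frac k{k+1}\Big)^t\frac{w_t-w_\star}D.$$

Since $I-M(i)=\frac k{k+1}(I-\eta A_i^\top A_i)$, we have $z_t=(I-M_t)z_{t-1}$ and $\|z_0\|=1$. Each $M(i)$ is a convex combination of $\eta A_i^\top A_i$ and $I$, so $0\prec M(i)\preceq(2-\gamma)I$. The coherence bound reads $M(i)\preceq\mu H$. Thus Setup 2 holds. For every $i$,

$$z_k^\top M(i)z_k\ge\Big(\frac k{k+1}\Big)^{2k+1}\frac{2\eta f(w_k;i)}{D^2}\ge\frac{\eta f(w_k;i)}{e^2D^2}.\tag{14}$$

It therefore suffices to bound $\ell(z_k)$, $W(z_k)$ and $\hat\ell:=\frac1k\sum_{t\le k}z_k^\top M_tz_k$.

**The In-Sample Loss.** Let $\theta=c_1k/(4\mu)$. Use the notation of (2) with $N=k$, and put $q_t=(z^{(t)})^\top M_tz^{(t)}$. Then $z_k^\top M_tz_k\le2q_t+2W(g_t)$.

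If $W(g_t)\le W(z^{(t)})$, then $W(z_k)\le4W(z^{(t)})$. Otherwise, $q_t\le W(z^{(t)})<W(g_t)$. In both cases,

$$z_k^\top M_tz_k\;e^{\theta W(z_k)}\le2q_t\,e^{4\theta W(z^{(t)})}+4W(g_t)\,e^{\theta W(z_k)} .$$

By (2) and Lemma B.1 with $x=0$, we have $\sum_tW(g_t)\le4\sum_ta_t\le8/\gamma$ on every sample path. Also, $z^{(t)}$ is independent of $M_t$ and distributed as $z_{k-1}$. Summing over $t$ gives

$$\mathbb E\big[k\hat\ell\,e^{\theta W(z_k)}\big]\le2\,\mathbb E\big[k\,\ell(z_{k-1})e^{4\theta W(z_{k-1})}\big]+\frac{32}\gamma\,\mathbb Ee^{\theta W(z_k)}\le C,$$

where the last inequality is Lemma 6 at times $k-1$ and $k$.

**Exponential Moments.** Let $Y$ be $\ell(z_k)$ or $\hat\ell$. In both cases, $Y\le W(z_k)$ and $\mathbb E[kYe^{\theta W(z_k)}]\le C$. For $\lambda\in(0,1]$, the inequality $e^y-1\le ye^y$ gives

$$\mathbb Ee^{\lambda\theta Y}-1\le\lambda\theta\,\mathbb E\big[Ye^{\theta W(z_k)}\big]\le\frac{\lambda C}\mu.$$

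By Jensen's inequality and Lemma 6, $\mathbb Ee^{\lambda\theta W(z_k)}\le C^\lambda$. Choose $\lambda$, depending only on $\gamma$, so that $\lambda C\le1$ and $C^\lambda\le2$. By (14), the theorem holds with $c=\lambda c_1/(4e^2)$. ∎

## Appendix E: Proof of the Extensions (Section 6)

**Part 1.** Normalize so that $B=1$. Since $Z\le1$, we have $\mathbb EZ^q\le\mathbb EZ\le1/(ck)$. For $y\ge0$, we also have $(y/q)^q\le(1+y/q)^q-1\le e^y-1$. Theorem 1 therefore gives

$$\mathbb EZ^q\le\frac1T\Big(\frac{qT}{ck}\Big)^q.$$

Taking $q$-th roots of the two bounds, and using $q^{1/q}\le2$, proves the upper bound.

For optimality, apply Theorem 2 with $\varepsilon=10^{-7}(1\wedge qT/k)$. Then $k\varepsilon\ge10^{-7}$ and $k\varepsilon/T\le q$, so $\mathbb EZ^q\ge\varepsilon^{q-1}e^{-C_0q}/(Ck)$. Take $q$-th roots.

**Part 2.** Apply Theorem 1 at each time $k$ with failure probability $\delta/(k(k+1))$, and take a union bound.

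**Part 3.** The errors $z_t=w_t-w_\star$ lie in the joint row space of the tasks. On this space, the matrices $X_m^+X_m$ satisfy Setup 2 with $\gamma=1$ and $\mu=T$, and $S^tz_0=\mathbb Ez_t$. Apply Lemma 4 with $x=0$ and $u=\log(4/\delta)$. The resulting events decrease as $N$ grows, so we may let $N\to\infty$. ∎
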